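# LIMITS ON TUNING THE EVALUATION ROUTINE OF MODIFIED POLICY ITERATION IN DISCOUNTED SEMI-MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract** A run of modified policy iteration follows a schedule of improvement sweeps and evaluation sweeps. This paper determines which comparisons between schedules are valid for the maximum-norm error, assuming that an improvement sweep does not increase the starting vector. One explicit partial order is always respected. Conversely, for every discount factor, every ranking of finitely many schedules consistent with that order occurs in some process with at most two actions per state. This gives a necessary and sufficient condition for a finite list of integers to be the iteration counts for $m=0,1,\ldots,M$ evaluation sweeps per iteration. Two lower bounds are then proved for the case where an improvement costs $\kappa>1$ evaluations. The method of successive approximations is always within a factor $\kappa$ of the cheapest schedule. No tuning procedure that observes only the iterates and the selected policies can guarantee a smaller factor, even against the best constant $m$ and even with pilot runs and randomization. When all the data are given, approximating the cheapest variable schedule within a smaller constant factor is NP-hard.

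## 1. Introduction

Modified policy iteration, due to van Nunen [12] and Puterman and Shin [10], follows each policy improvement by $m$ cheaper sweeps that evaluate the current policy. The case $m=0$ is the method of successive approximations. Whatever the algorithm gains over that method therefore comes from the choice of $m$.

Ohno [8] equipped the algorithm with a suboptimality test and proved its convergence for semi-Markov decision processes. His experiments show an irregular dependence on $m$: the values $m=8,9,10$ require $15,16,14$ iterations. He expected the best $m$ to be difficult to predict. He also suggested, in his Remark 4, that $m$ might be adapted during the run. The question here is how far the algorithm can be improved by such choices.

From a suitable starting vector, an iteration with any $m$ is at least as good as one successive approximation and at most as good as $m+1$ of them [9, 10, 12]. The closest earlier negative result is an example of van der Wal and van Nunen [11], in which a larger $m$ fails to give better iterates. Lesner and Scherrer [7] proved that an error bound independent of $m$ is tight for approximate versions of the algorithm. Feinberg, Huang and Scherrer [3] proved that the algorithm is not strongly polynomial. On the positive side, rules that stop the evaluation according to its residual have been analyzed in [2, 4]. These works do not determine how different choices of $m$ can compare on one process, or how closely a rule can approach the best choice.

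Both questions are answered below for starting vectors that an improvement sweep does not increase. Let $n(m)\ge1$ be the number of iterations needed to reach a given maximum-norm accuracy. We prove that positive integers $n(0),\ldots,n(M)$ occur in some process if and only if

$$n(m')-1\le (m+1)(n(m)-1)+(m-m')^+\qquad(0\le m,m'\le M),\tag{1.1}$$

where $t^+=\max\{t,0\}$. This follows from a result for arbitrary schedules, in which the number of states grows with the table to be realized. The form of the statement is inspired by the theorem of Greenbaum, Pták and Strakoš [5] on convergence curves of GMRES. We also prove that, in worst-case ratio to the best choice, no tuning procedure based on the iterates and the selected policies improves on $m=0$.

Section 2 introduces schedules and a device for building examples. Section 3 proves the comparison theorem and its converse. Section 4 gives the lower bound for tuning procedures and a hardness theorem for the case of known data. Section 5 shows that the examples survive Ohno's suboptimality test and, with a suitable numbering of the states, his Jacobi and Gauss-Seidel transformations. Section 6 gives a numerical example.

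## 2. Discounted Processes and Schedules

We use the notation of [8]. There are finitely many states $i$ and actions $k\in K_i$. The costs are $r_{ik}$, and the discounted transition probabilities satisfy $q_{ij}(k)\ge0$ and $\sum_jq_{ij}(k)\le\beta$, where $0<\beta<1$. In a Markov decision process with discount factor $\beta$, all these sums equal $\beta$. For a policy $f$, put

$$T(f)v=r(f)+Q(f)v,\qquad Av=\min_fT(f)v .$$

These operators are monotone and contract the maximum norm by the factor $\beta$. The minimum cost $v^*$ is the fixed point of $A$. **Throughout, the starting vector satisfies $Av^0\le v^0$.**

**Definition 1.** A *schedule* is a finite word in the letters $\mathsf A$ and $\mathsf T$ that begins with $\mathsf A$. It is executed from left to right, starting from $v^0$.

- The letter $\mathsf A$ selects a policy $f$ with $T(f)v=Av$ and replaces $v$ by $Av$.
- The letter $\mathsf T$ replaces $v$ by $T(f)v$, where $f$ is the policy last selected.

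Ties are broken by a fixed rule depending only on the past. The vector produced by $w$ is $v(w)$, and its error is $E(w)=\|v(w)-v^*\|$.

Write $|w|$ for the length of a word and $a(w)$ for its number of letters $\mathsf A$. The algorithm with constant $m$ follows the schedules $(\mathsf A\mathsf T^m)^n$. Given $\varepsilon>0$, let $n(m)$ be the least $n\ge1$ with $E((\mathsf A\mathsf T^m)^n)\le\varepsilon$.

The first lemma is the classical monotonicity argument [10, 12].

**Lemma 1.** Along any schedule the vectors are nonincreasing, are at least $v^*$, and satisfy $Av\le v$. For a schedule $u$ and any word $w'$,

$$A^{|w'|}v(u)\le v(uw')\le A^{a(w')}v(u).\tag{2.1}$$

*Proof:* We show by induction that $T(f)v(u)\le v(u)$, where $f$ is the policy in force at the end of $u$. This also gives $Av(u)\le v(u)$.

Let $v$ be the vector before the last letter of $u$. Then $v(u)=T(f)v\le v$. For the letter $\mathsf A$ this follows from $Av\le v$, and for $\mathsf T$ it is the induction hypothesis. Applying $T(f)$ completes the induction.

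Consequently $v(u)\ge\lim_n A^nv(u)=v^*$ and

$$Av(u)=v(u\mathsf A)\le v(u\mathsf T)\le v(u).$$

Induction on $|w'|$, using the monotonicity of $A$, gives (2.1). ∎

Our examples are most easily described without probabilities. The idea of simulating monotone arithmetic by a decision process also appears in [1].

**Definition 2.** An *acyclic system* consists of variables $x_1,\ldots,x_N$, each with a finite list of expressions $b_0+\sum_{j<i}b_jx_j$, and starting values $x_i^0\ge0$. We require that

1. all coefficients, including $b_0$, are nonnegative;
2. exactly one expression of each variable has $b_0=0$;
3. the least expression of $x_i$, evaluated at $x^0$, is at most $x_i^0$.

Positive numbers $s_i$ are *admissible scales* if every expression of $x_i$ satisfies $\sum_{j<i}b_js_i/s_j\le\beta$.

The letter $\mathsf A$ selects a least expression for each variable, and $\mathsf T$ retains the previous selection. Both letters then update all the variables simultaneously.

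**Lemma 2.** An acyclic system with admissible scales defines a Markov decision process with discount factor $\beta$, with $N+1$ states, and with a unique optimal policy. Its actions are the expressions. From $v^0=0$ it makes the same selections as the system, and

$$E(w)=\max_i s_ix_i(w).\tag{2.2}$$

*Proof:* Add an absorbing state $0$ of cost zero. For an expression $k$ of $x_i$, put

$$q_{ij}(k)=b_js_i/s_j\quad(1\le j<i),\qquad r_{ik}=s_i\Bigl(b_0+\sum_jb_jx_j^0-x_i^0\Bigr),$$

and choose $q_{i0}(k)$ to make the row sum $\beta$. If $v_0=0$ and $v_j=s_j(x_j-x_j^0)$, then

$$r_{ik}+\sum_jq_{ij}(k)v_j=s_i\Bigl(b_0+\sum_jb_jx_j-x_i^0\Bigr).$$

The two iterations therefore correspond. Condition 3 gives $Av^0\le v^0$. By Condition 2, the fixed point is $x=0$ and its minimizing expressions are unique. This proves (2.2). ∎

We call such a process a *standard example*. It has $\max_i\min_kr_{ik}=0$, so $v^0=0$ is exactly the starting vector recommended in [8, (3.43)].

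## 3. Comparison of Schedules

**Definition 3.** Given schedules $w,z$, write $w=uw'$ and $z=uz'$, where $u$ is their longest common prefix. Put

$$w\preceq z\quad\Longleftrightarrow\quad |w'|\le a(z').$$

Write $w\prec z$ if also $w\ne z$.

Thus, after the two runs separate, $z$ makes at least as many improvements as $w$ makes sweeps of either kind.

**Theorem 1.** If $w\preceq z$, then in every discounted semi-Markov decision process

$$E(z)\le\beta^{a(z')-|w'|}E(w)\le E(w).\tag{3.1}$$

*Proof:* Put $d=a(z')-|w'|\ge0$. By (2.1),

$$v^*\le v(z)\le A^dA^{|w'|}v(u)\le A^dv(w).$$

The contraction property of $A$ gives (3.1). ∎

For the converse we construct a process directed against one schedule $z$. The evaluation sweeps of $z$ are spent on detours. Once a run departs from $z$, each of its sweeps makes as much progress as an improvement.

**Lemma 3.** Let $z$ have length $\ell$, and let $0<\gamma<\beta$ and $0<\mu<1$. There is an acyclic system with $2\ell+1$ variables, at most two expressions per variable, and admissible scales, such that no tie ever occurs and the error $E_z$ satisfies

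(a) $E_z(z)\ge\gamma^{\ell+1}$;

(b) $E_z(w)\le\max\{\mu,(1+\mu)\gamma^{|w|+1}\}$ for every $w$;

(c) $E_z(w)\le\mu$ whenever $w\not\preceq z$.

*Proof:* **Construction.** Let $J$ be the set of positions of $\mathsf A$ in $z$. Divide $1,\ldots,\ell+1$ into consecutive blocks whose last elements are the members of $J\cup\{\ell+1\}$. The first block is $\{1\}$. Let $h(t)$ be the last element of the block preceding that of $t$, and put $h(1)=0$.

Put $c_0=x_0=0$. The clock variables $c_1,\ldots,c_\ell$ start at $1$ and are updated by

$$c_j\leftarrow\min\{1,2c_{j-1}\}\quad(j\in J),\qquad c_j\leftarrow c_{j-1}\quad(j\notin J).$$

Let $\theta_t=12^t\theta$. For $1\le t\le\ell+1$, the variable $x_t$ starts at $1+3\theta_t$ and has the expressions

$$\begin{aligned}
\text{jump:}&\quad(1+2\theta_t)\,x_{h(t)},\\
\text{step:}&\quad x_{t-1}+\theta_t\,(1+2c_{h(t)-1}).
\end{aligned}\tag{3.2}$$

The step expression is omitted when $t$ is the first element of its block.

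Give $x_t$ the scale $\gamma^t$ and $c_j$ the scale $\mu(\beta/2)^j$. Since $\gamma<\beta$, these scales are admissible for all small $\theta>0$. Choose $\theta$ so that also $3\theta_{\ell+1}\le\mu$. Condition 3 of Definition 2 holds because $3\theta_{t-1}=\theta_t/4$ and

$$(1+2\theta_t)(1+\theta_t/4)<1+3\theta_t.\tag{3.3}$$

**The clock.** The variable $c_j$ changes from $1$ to $0$ at the first letter that finds $c_{j-1}=0$ and, if $j\in J$, is an $\mathsf A$. Three facts follow.

- Along $z$, we have $c_j=0$ after $j$ letters.
- Along any schedule, $c_j=1$ after fewer than $j$ letters.
- If $c_j=0$ after exactly $j$ letters, the schedule has $\mathsf A$ at every position of $J$ up to $j$.

**The selections.** Call $x_t$ *low* if it lies in $[0,3\theta_t]$ and *high* if it lies in $[1,1+3\theta_t]$. The constant $x_0$ is low. We show by induction that at all times $x_0,\ldots,x_k$ are low and the others are high, for some $k$.

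Suppose $\mathsf A$ is applied to such a vector. Consider a variable $x_t$ with both expressions, and put $h=h(t)$.

- If $x_h$ is low, jump is less than $\theta_t$ and step is at least $\theta_t$.
- If $x_h$ is high, so is $x_{t-1}$. By (3.3), jump lies in $[1+2\theta_t,1+3\theta_t)$. Step is at most $1+5\theta_t/4$ when $c_{h-1}=0$, and at least $1+3\theta_t$ when $c_{h-1}=1$.

There are no ties, and step is selected exactly when $x_h$ is high and $c_{h-1}=0$. This condition is common to a whole block. Call the block *slow* if the condition held at the most recent $\mathsf A$.

Each selected expression reads one $x$-variable. If that variable is low, the result is low; here we use that $c_{h-1}$ remains zero once step has been selected. If that variable is high, the result is at least $1$. By Lemma 1 it is at most the starting value, so it is high.

Let $k\le\ell$, and let $B$ be the block containing $k+1$. Later blocks read only high variables and remain high. The induction is therefore completed by the following rule.

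> (R) The letter $\mathsf A$ moves $k$ to the end of $B$. So does $\mathsf T$, unless $B$ is slow, in which case $\mathsf T$ increases $k$ by one.

Every letter increases $k$ until $k=\ell+1$. The clocks and the low variables contribute at most $\mu$ to (2.2). This proves (b).

**The run along $z$.** We claim that $k=j$ after $j$ letters. An $\mathsf A$ at position $j$ moves $k$ from $j-1$ to $j$, since $j$ ends a block. It finds $x_j$ high and $c_{j-1}=0$, so it makes the next block slow. Each following $\mathsf T$ then increases $k$ by one. Thus $x_{\ell+1}$ is still high after $z$, which proves (a).

**The other runs.** Write $w=uw'$ and $z=uz'$ as in Definition 3, with $|w'|>a(z')$. After $u$ we have $k=|u|$, and exactly $a(z')+1$ blocks are unfinished. It suffices to show that each letter of $w'$ finishes a block as long as one remains. By (R), only the letters $\mathsf T$ need attention.

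If $w'$ begins with $\mathsf T$, then $z'$ is empty or begins with $\mathsf A$. Hence $|u|+1$ ends a block, and this letter finishes it.

Now suppose that a later $\mathsf T$ is the first letter of $w'$ that fails to finish a block. Just before it, $k=h$ for some $h\in J$ with $h>|u|$, and the block following $h$ is slow. Let $n$ letters have been executed, and let the most recent $\mathsf A$ be at position $i\le n$. That letter found $c_{h-1}=0$, so $i\ge h$. Every letter has increased $k$, so $h\ge n$. Therefore $i=h=n$, and every letter so far has increased $k$ by exactly one.

The first letter of $w'$ thus finished a block by moving $k$ to $|u|+1\le h$. Hence $|u|+1\in J$. But $w$ has $\mathsf A$ at position $h$ and, by the third clock fact, at every position of $J$ below $h$. Both $w$ and $z$ therefore have $\mathsf A$ at position $|u|+1$. This contradicts the choice of $u$ and proves (c). ∎

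**Theorem 2.** Let $0<\beta<1$, let $\mathcal S$ be a finite set of schedules, and let $F:\mathcal S\to(0,\infty)$ satisfy

$$F(z)<\beta^{|z|-|w|}F(w)\qquad\text{whenever }w\prec z.\tag{3.4}$$

Then some standard example with discount factor $\beta$ has

$$E(w)=F(w)\qquad\text{for all }w\in\mathcal S.$$

It has $1+\sum_{z\in\mathcal S}(2|z|+1)$ states, at most two actions per state, and no ties along any schedule.

*Proof:* Choose $\gamma<\beta$ so that (3.4) still holds with $\gamma$ in place of $\beta$. For each $z\in\mathcal S$, take the system of Lemma 3 and multiply all its scales by $F(z)/E_z(z)$. This preserves admissibility and makes its error at $z$ equal to $F(z)$. By (a), the multiplier is at most $F(z)\gamma^{-|z|-1}$.

By (c), its error at $w\not\preceq z$ is now at most $\mu F(z)\gamma^{-|z|-1}$. By (b), its error at $w\prec z$ is at most the greater of this number and

$$(1+\mu)\gamma^{|w|-|z|}F(z).$$

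For small $\mu$, these bounds are less than $F(w)$ for all distinct $w,z\in\mathcal S$. The disjoint union of the systems has the maximum of their errors as its error. Lemma 2 completes the proof. ∎

**Corollary 1.** Fix $\beta\in(0,1)$, $\varepsilon>0$ and a finite set $\mathcal S$ of schedules.

(i) The inequality $E(z)\le E(w)$ holds in every process if and only if $w\preceq z$. The relation $\preceq$ is a partial order.

(ii) The rankings of $\mathcal S$ by strictly decreasing error that occur are exactly the linear extensions of $\preceq$.

(iii) The sets $\{w\in\mathcal S:E(w)\le\varepsilon\}$ that occur are exactly the upward closed subsets of $\mathcal S$.

Standard examples with at most two actions per state suffice in each case.

*Proof:* The equivalence in (i) follows from Theorem 1 and from Lemma 3 with $\mu<\gamma^{\ell+1}$. It implies transitivity. If $w\preceq z\preceq w$, then $a(z')\ge|w'|\ge a(w')\ge|z'|$. Thus $w'$ and $z'$ are the same power of $\mathsf A$, and $w=z$.

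Necessity in (ii) and (iii) follows from Theorem 1. Conversely, let $w_1,w_2,\ldots$ be a linear extension, and let $L$ be the greatest length in $\mathcal S$. Then $F(w_j)=C\rho^j$ satisfies (3.4) whenever $C>0$ and $0<\rho<\beta^L$. This proves (ii).

An upward closed set is a final segment of some linear extension. Choosing $\rho$ small and adjusting $C$ makes $F\le(1-\beta)\varepsilon/4$ on that segment and $F\ge2\varepsilon$ elsewhere. This proves (iii). ∎

**Corollary 2.** Fix $\beta\in(0,1)$ and $\varepsilon>0$. Positive integers $n(0),\ldots,n(M)$ are the iteration counts of some process if and only if they satisfy (1.1).

*Proof:* Let $w=(\mathsf A\mathsf T^m)^n$ and $z=(\mathsf A\mathsf T^{m'})^{n'}$. For $m=m'$, the relation $w\preceq z$ means $n\le n'$. For $m\ne m'$, the longest common prefix is $\mathsf A\mathsf T^{\min\{m,m'\}}$, so

$$w\preceq z\quad\Longleftrightarrow\quad(m+1)(n-1)+(m-m')^+\le n'-1.\tag{3.5}$$

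Theorem 1 now gives (1.1).

Conversely, let $\mathcal S$ consist of the schedules $(\mathsf A\mathsf T^m)^n$ with $m\le M$ and $1\le n\le n(m)$. By (1.1) and (3.5), those with $n=n(m)$ form an upward closed subset. Apply Corollary 1(iii). ∎

**Remark 1.** The examples for both corollaries depend on finitely many strict inequalities. They persist under small changes of the transition probabilities, which may therefore all be made positive. The condition $Av^0\le v^0$ at $v^0=0$ involves only the costs and is unaffected.

## 4. Lower Bounds for the Choice of a Schedule

Let $\mathsf T$ cost $1$ and let $\mathsf A$ cost $\kappa>1$. Call $w$ *successful* if $E(w)\le\varepsilon$, and let $C^*$ be the least cost of a successful schedule. Since $w\preceq\mathsf A^{|w|}$ and $w$ costs at least $|w|$, Theorem 1 gives

$$\kappa\,n(0)\le\kappa\,C^*.\tag{4.1}$$

Thus $m=0$ is always within a factor $\kappa$ of the cheapest schedule. The two theorems of this section show that the factor cannot be reduced. Both use a system in which evaluation makes progress only if the early part of the schedule passes a delayed check.

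Choose integers $P,H\ge1$ and $0\le D\le3H$. The *signal variables* start at $1$ and are updated by

$$c_p\leftarrow c_{p-1},\qquad y_{p,0}\leftarrow\min\{1,2c_{p-1}\},\qquad y_{p,j}\leftarrow y_{p,j-1},$$

where $1\le p\le P$, $1\le j\le3H$ and $c_0=0$. Put

$$Y_p=\sum_{j=D}^{3H}y_{p,j},\qquad g_p=Y_{p+1}-Y_p\quad(p<P).$$

Let $\tau_p$ be the first position at or after $p$ occupied by $\mathsf A$, or $\infty$ if there is none. After $t$ letters, $y_{p,j}$ is $0$ if $t\ge\tau_p+j$ and is $1$ otherwise. Hence

$$g_p=\text{the number of integers in }[\tau_p,\tau_{p+1})\cap[t-3H,\ t-D].\tag{4.2}$$

In particular, $g_p$ is a nonnegative integer, and it vanishes unless letter $p$ is $\mathsf A$.

Let $L_0,L_1,\ldots,L_R$, with $R\ge1$, be affine forms in the $Y_p$ with nonnegative integer coefficients and constants. Say that the *lock is open* when $L_0<L_r$ for all $r\ge1$.

**Lemma 4.** These data define a standard example, with at most $R+2$ actions per state, and an accuracy $\varepsilon$ with the following property. Call a letter *productive* if it is an $\mathsf A$, or if it is a $\mathsf T$ and the most recent $\mathsf A$ found the lock open. A schedule is successful if and only if it has at least $H$ productive letters.

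*Proof:* Let $\Lambda$ be one more than the largest starting value of $L_0,\ldots,L_R$. Put

$$\varepsilon=\tfrac12(\beta/2)^H,\qquad \mu=(1-\beta)\varepsilon/4,\qquad \theta_i=\frac{\mu(\beta/2)^{P+3H+1}}{\Lambda(4\Lambda)^{H-i}}.$$

Put $x_0=0$. For $1\le i\le H$, add a variable $x_i$ with starting value $1+\Lambda\theta_i$ and expressions

$$\begin{aligned}
\text{direct:}&\quad2x_{i-1},\\
\text{wait:}&\quad1+\theta_iL_r\qquad(1\le r\le R),\\
\text{key:}&\quad x_{i-1}+\theta_i(L_0+\tfrac12).
\end{aligned}$$

This is an acyclic system. Give $x_i$, $c_p$ and $y_{p,j}$ the scales $(\beta/2)^i$, $\mu(\beta/2)^p$ and $\mu(\beta/2)^{p+j}$, respectively. In an expression of $x_i$, the coefficients of the signal variables sum to at most $\Lambda\theta_H$. After scaling they sum to at most $\beta/2$. The scales are therefore admissible.

Call $x_i$ low if it lies in $[0,\Lambda\theta_i]$ and high if it lies in $[1,1+\Lambda\theta_i]$. Note that $\Lambda\theta_{i-1}=\theta_i/4$ and $\Lambda\theta_i\le\mu<1$.

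If an $\mathsf A$ finds $x_{i-1}$ low, direct is the unique least expression. If it finds $x_{i-1}$ high, direct exceeds every wait expression, and key minus the $r$th wait expression equals

$$(x_{i-1}-1)+\theta_i(L_0-L_r+\tfrac12).$$

The first term lies in $[0,\theta_i/4]$, and $L_0-L_r$ is an integer. Thus key is selected if the lock is open, and a wait expression is selected otherwise.

A selected direct or key expression with a low predecessor gives a low value. Every other selected expression gives a value of at least $1$, which is high by Lemma 1. By induction, the low variables form an initial segment $x_0,\ldots,x_k$, and each letter increases $k$ by at most one.

Suppose $k<H$. An $\mathsf A$ increases $k$. Before a $\mathsf T$, the most recent $\mathsf A$ must have found $x_k$ high, since otherwise $x_{k+1}$ would already be low. So this $\mathsf T$ increases $k$ exactly when that $\mathsf A$ found the lock open.

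Finally, (2.2) gives $E\ge2\varepsilon$ when $k<H$, and $E\le\mu$ when $k=H$. ∎

**Definition 4.** A *tuning procedure* keeps any number of partial runs, beginning with the empty one. At each move it chooses a stored run, appends one letter, and pays for that letter. It observes the new vector, the current policy $f$, and the data $r(f)$ and $Q(f)$. All earlier runs remain available. The procedure may randomize and perform unlimited free computation. It succeeds as soon as one of its schedules is successful.

This definition covers residual-based rules such as that of [8, Remark 4], restarts, backtracking, and races between several values of $m$.

**Theorem 3.** Let $0<\beta<1$, $\kappa>1$ and $0<\delta<1$. There are $H$, $\varepsilon$ and a finite family of standard examples, with discount factor $\beta$ and at most three actions per state, such that

(i) the choice $m=0$ costs $\kappa H$ on every member;

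(ii) on every member, some constant $m$ costs at most $(1+\delta)H$;

(iii) on a uniformly random member, any tuning procedure succeeds at a cost below $\kappa H$ with probability at most $\delta$, even if it knows the family.

Consequently $\kappa$ is the least possible worst-case ratio of the expected cost of a tuning procedure to the cost of the best constant $m$.

*Proof:* For an integer $s\ge3$, put

$$W=s^2,\qquad D=s^3,\qquad H=s^4,\qquad P=2W+2.$$

The members are indexed by $p\in\{W+2,\ldots,2W+1\}$. Member $p$ is given by Lemma 4 with $R=1$ and

$$L_1=\sum_{q=1}^PY_q,\qquad L_0=L_1-g_p+W.$$

The coefficients are nonnegative, and the lock is open exactly when $g_p>W$. The number $\Lambda$ is independent of $p$, so the members differ only in their key actions. Part (i) follows from Lemma 4.

For (ii), take $m=p-2$. Then $\tau_p=p$ and $\tau_{p+1}=2p-1$. By (4.2), $g_p=p-1>W$ whenever $D+4W\le t\le3H$. Since $m+1\le2W$, some position in $(D+4W,D+6W]$ carries an $\mathsf A$. Every letter from that position to position $3H$ is productive.

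A successful iteration therefore ends within $H+D+8W\le3H$ letters. The average cost per letter is at most $1+\kappa/W$, so the total cost is at most

$$(1+\kappa/s^2)(1+1/s+8/s^2)H.\tag{4.3}$$

For (iii) we use the averaging argument of [13] and first fix the random choices of the procedure. Say that a schedule has *type $p$* if it has at least $2W+1$ letters and the last $\mathsf A$ among its first $2W+1$ letters is at position $p$. A schedule has at most one type.

Suppose the lock of member $p$ is open after a schedule of length $t$. By (4.2), letter $p$ is $\mathsf A$, the next $W$ letters are $\mathsf T$, and $t\ge D+p+W$. That schedule has at least $D$ prefixes of type $p$.

Run the procedure on the common process obtained by deleting all key actions, and stop it just before its cost would reach or exceed $\kappa H$. It generates fewer than $\kappa H$ schedules. Hence there are at most $\kappa H/D=\kappa s$ values of $p$ for which it generates $D$ or more schedules of type $p$.

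For every other $p$, induction on the moves shows that the run on member $p$ is identical. Indeed, each $\mathsf A$ finds the lock closed, no key is selected, and so the observations agree. In this run only the letters $\mathsf A$ are productive, and there are fewer than $H$ of them. The procedure has therefore not succeeded.

Averaging over $p$ and the random choices bounds the probability in (iii) by $\kappa s/W=\kappa/s$. Together with (4.3), this proves (ii) and (iii) for large $s$.

On some member the expected cost is thus at least $(1-\delta)\kappa H$. Letting $\delta\to0$ and using (4.1) gives the last assertion. ∎

**Remark 2.** A procedure confined to a single run obeys the same bound even if it also observes $r_{ik}+\sum_jq_{ij}(k)v_j$ for every action. These quantities are independent of $p$ during the first $D$ letters, and by then the type of the run is fixed.

The next theorem removes every restriction on information.

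**Theorem 4.** Fix rational numbers $\beta\in(0,1)$, $\kappa>1$ and $0<\delta<\min\{1,\kappa-1\}$. Given a standard example with rational data, an accuracy $\varepsilon$ and an integer $H$, it is NP-hard to distinguish

$$C^*\le(1+\delta)H\qquad\text{from}\qquad C^*=\kappa H.$$

Unless P = NP, no polynomial-time algorithm therefore finds a successful schedule within a constant factor less than $\kappa$ of the cheapest one.

*Proof:* We reduce from Exact Cover, which is NP-complete [6]. Given nonempty subsets $S_1,\ldots,S_n$ of a finite set $X$, it asks whether some of them partition $X$.

Put $P=2n+1$, $D=0$ and $H=\lceil\kappa(2n+2)/\delta\rceil$. For $b\in X$, let

$$G_b=\sum_{j:\,b\in S_j}g_{2j}.$$

Apply Lemma 4 with $L_0=\sum_qY_q$ and, for each $b$, the two further forms $L_0+G_b$ and $L_0+2-G_b$. Their coefficients are nonnegative. All the data have polynomial length and can be computed in polynomial time.

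The lock is open exactly when $G_b=1$ for every $b$. Since the $g_{2j}$ are nonnegative integers, an open lock yields an exact cover. If no cover exists, only the letters $\mathsf A$ are ever productive, and $C^*=\kappa H$.

Suppose a cover exists. Among the first $2n+1$ positions, place $\mathsf A$ at each odd position, and at position $2j$ exactly when $S_j$ belongs to the cover. By (4.2), the numbers $g_{2j}$ are then the indicators of the cover, so the lock is open. Appending $\mathsf A\mathsf T^{H-1}$ gives a successful schedule of cost at most $\kappa(2n+2)+H\le(1+\delta)H$. ∎

## 5. The Suboptimality Test and Transformed Algorithms

Ohno's test uses numbers $\xi,\eta$ such that $v+\eta e\le v^*\le v+\xi e$, where $e=(1,\ldots,1)$. For a Markov decision process it discards action $k$ in state $i$ if

$$r_{ik}+\sum_jq_{ij}(k)v_j>v_i+\xi-\beta\eta;\tag{5.1}$$

see [8, Theorem 2]. The following result holds however sharp the bounds $\xi,\eta$ are.

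**Theorem 5.** Every standard example has the following properties.

(i) The test (5.1) changes no iterate of any schedule.

(ii) Given $\varepsilon>0$, any number of actions can be added to each state so that they are never selected and are never discarded at an iterate of error greater than $\varepsilon$.

(iii) For a suitable numbering of the states, the Jacobi, pre-Gauss-Seidel and Gauss-Seidel sweeps of [8] produce the same iterates from $v^0=0$ as the untransformed sweeps.

*Proof:* Let $v$ be an iterate and put $d=v-v^*\ge0$. The absorbing state has $d_0=0$. Hence

$$\xi\ge0,\qquad\eta\le-\|d\|.\tag{5.2}$$

Suppose (5.1) holds, and let $v'$ be $v$ or a later iterate. Since $v'\ge v^*\ge v+\eta e$,

$$r_{ik}+\sum_jq_{ij}(k)v'_j>v_i+\xi\ge v'_i\ge(Av')_i.$$

The discarded action would never have been selected, which proves (i).

In an acyclic system with $N$ variables, $N$ consecutive evaluations reach the value of the current policy, and any schedule with $N$ improvements reaches $v^*$. There are therefore only finitely many possible iterates. Choose $0<\nu\le\beta\varepsilon$ no greater than any positive component of their error vectors.

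Add copies of each optimal action $f_i^*$, with costs increased by amounts in $(0,\nu]$. They are never selected. For such a copy, the left side of (5.1) minus $v_i$ is at most

$$\nu+(Q(f^*)d)_i-d_i.$$

If $d_i>0$, this is at most $\beta\|d\|$. If $d_i=0$, then $(Av)_i=v_i^*$, and uniqueness of the optimal action forces $(Q(f^*)d)_i=0$. The quantity then equals $\nu$, which is less than $\beta\|d\|$ when $\|d\|>\varepsilon$. By (5.2), the copy is retained in both cases. This proves (ii).

For (iii), number the states so that the absorbing state is last and every other transition leads to a higher number. No sweep then reads a component already updated in that sweep. The only diagonal transition is at the absorbing state, whose value remains zero. The transformations therefore have no effect. ∎

Part (ii) shows that a large value of $\kappa$ can be realized by actions that the test cannot remove.

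**Remark 3.** The algorithm of [8] stops when $\xi-\eta<2\varepsilon$ or when one action remains in every state. In the examples of Corollary 2 and Theorem 3, the error is at least $2\varepsilon$ before iteration $n(m)$, and at most $(1-\beta)\varepsilon/4$ from then on. By (5.2) and Theorem 5(ii), the algorithm with the added actions cannot stop before iteration $n(m)$.

At iteration $n$, the bounds [8, (3.9), (3.10)] have width at most $4\|v^{n-1}-v^*\|/(1-\beta)$, where $v^{n-1}$ is the previous iterate. The algorithm therefore stops by iteration $n(m)+1$. On these examples its own iteration counts differ from ours by at most one.

## 6. A Numerical Example

Apply Lemma 3 to $z=(\mathsf A\mathsf T^3)^{10}$, with any discount factor and with $\mu<\varepsilon<\gamma^{41}$. The process has 82 states. By Lemma 3 and Theorem 1, a schedule $w$ is successful exactly when $w\not\preceq z$. Formula (3.5) then gives the exact counts in Table 1.

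**Table 1. Iteration Counts for the Process Directed against $m=3$**

| $m$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 to 12 | 13 or more |
|---|---|---|---|---|---|---|---|---|
| $n(m)$ | 11 | 6 | 5 | 11 | 3 | 3 | 2 | 1 |

At $m=3$ the evaluation routine saves no iteration, although both neighboring values save more than half of them.

Corollary 2 permits much greater irregularity. Let $0\le L\le M$, and let $G$ be any subset of $\{L,\ldots,M\}$. The list

$$n(m)=2\quad(m\in G),\qquad n(m)=L+2\quad(m\notin G,\ 0\le m\le M)$$

satisfies (1.1). For instance, there is a process on which, for $m\le10^6$, the algorithm needs 2 iterations when $m$ is a prime greater than 1000 and needs 1002 iterations otherwise.

## 7. Concluding Remarks

For starting vectors with $Av^0\le v^0$, the order $\preceq$ accounts for every universally valid ranking of schedules by maximum-norm error, and (1.1) accounts for every restriction on a finite table of iteration counts. The irregularity observed in [8] can thus be as severe as monotonicity allows. In the settings of Theorems 3 and 4, a tuning guarantee better than that of $m=0$ requires further assumptions on the process.

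Several questions remain open. For fixed $\beta$, the possible rankings are determined here, but the possible numerical tables of errors are only enclosed between conditions (3.1) and (3.4), whose factors agree as $\beta\to1$. The number of states in our examples grows with the lengths of the schedules, and a fixed state space may impose further restrictions. Finally, Theorem 4 concerns variable schedules and does not settle the complexity of finding the best constant $m$ from complete data.
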